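\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\EN}{{\mathbb E}_N}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calN}{{\mathcal N}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\vw}{{\mathbf w}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Short Convergence Proof for the Fusion Frame Phase Retrieval}
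\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fusion frame phase retrieval, a signal in $\C^d$ is to be recovered from the norms of its projections onto independent Haar-distributed subspaces of dimension $r$. Liu, Gao and Wang proved that gradient descent with a two-stage initialization solves this problem at a linear rate, using $O(d\log^2d)$ measurements when $r=O(1)$. We give a short, elementary proof of their theorem for all ranks $1\le r<d$. The spectral estimate and both descent stages are controlled by lower bounds on the sample means of two explicit families of scalar functions. These bounds come from one Chernoff estimate and one net. No matrix concentration inequality and no separate smoothness condition is needed. One additional paragraph lowers the number of measurements to $O(d\log d)$.
\end{abstract}

\section{Introduction}

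A detector in $X$-ray crystallography or optical imaging records the intensity of a wave but not its phase. Phase retrieval is the task of recovering the wave from such data. In finite dimensions the unknown is a vector $\vx\in\C^d$, the data are the numbers $|\langle\vx,\mathbf f_j\rangle|$ for known vectors $\mathbf f_1,\ldots,\mathbf f_N$, and $\vx$ is sought up to a unimodular factor.

The theory is most complete for Gaussian vectors $\mathbf f_j$. Convex methods with recovery guarantees include PhaseLift \citep{phaselift} and PhaseMax \citep{phasemax}. Non-convex methods usually refine a spectral estimate, as in alternating minimization \citep{altmin}. The Wirtinger Flow of \citet{wf} refines it by gradient descent on a quartic loss and succeeds with $O(d\log d)$ measurements, while a truncated variant succeeds with $O(d)$ \citep{twf}. The global landscape of the quartic loss is studied by \citet{sqw} and \citet{mcrae}.

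Generalized phase retrieval \citep{wangxu} allows measurements $\vx^*A_j\vx$ with arbitrary Hermitian matrices $A_j$. For orthogonal projections, uniqueness was studied by \citet{cahill} and \citet{edidin}, and recovery by semidefinite programming by \citet{bachoc}. We are concerned with the following random model.

\medskip
\noindent
{\bf The Fusion Frame Phase Retrieval Problem.}~~{\em Fix $\vx\in\C^d$ and draw independent Haar-distributed orthogonal projections $A_1,\ldots,A_N$ of rank $r$. Given the $A_j$ and the numbers $y_j=\vx^*A_j\vx$, compute $\vx$ up to a global phase.}
\medskip

\citet{lgw} proved that gradient descent solves this problem at a linear rate, when it is started from a spectral estimate that has first been improved by descent on a regularized loss. Theirs is the only proof we know. It adapts the scheme of \citet{wf} and uses a curvature condition and a smoothness condition for each of the two losses. These in turn rest on four matrix concentration inequalities, the inequality of \citet{bentkus}, and a two-step covering argument for each loss. Our aim is a simpler proof of the same theorem. The contributions are as follows.

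\smallskip\noindent
\textbf{We replace the four curvature and smoothness conditions by one inequality.} Projections have norm one, so the gradient is bounded deterministically in terms of the residuals. The progress made in one step is therefore bounded below by a single sample mean (Lemma~\ref{lem:descent}). The same inequality serves both losses.

\smallskip\noindent
\textbf{We replace matrix concentration by one scalar lower-tail bound.} That sample mean has to be estimated only from below, and the same is true of the one that governs the spectral estimate. We clip the summands from below, which can only increase their expectation, so there is no truncation bias to estimate (Lemma~\ref{lem:tail}). One net, with a deterministic Lipschitz constant, makes the bound uniform. Apart from this we only need the concentration of the single number $N^{-1}\sum_jy_j$.

\smallskip\noindent
\textbf{We recover the theorem in full.} The algorithm and the convergence regions are those of \citet{lgw}. The admissible step sizes are slightly larger, and a factor $d/(d-r)$ disappears from the sample size. Theorem~\ref{theo:onelog}, which the main proof does not use, also removes a factor $\log d$.

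\smallskip
Several ingredients are borrowed. The one-step analysis of the distance, the completion of a square in the curvature term and the cut-off of the measurements at a logarithmic level go back to \citet{wf}. They are also used by \citet{lgw}, and a related splitting by the size of the measurements appears in \citet{lww}. The second-moment formula of Lemma~\ref{lem:moments} is standard and is also in \citet{lgw}; we include a proof. That nonnegative summands have light lower tails is well known \citep{maurer,bentkus,oliveira}. Comparing Rayleigh quotients to locate an eigenvector is a standard device in principal component analysis; see \citet{vulei}.

\citet{yonel} also derive both the initialization and the convergence of Wirtinger Flow from a single condition, namely concentration of the spectral matrix $Y=N^{-1}\sum_jy_jA_j$ for all signals at once. That route is closed here by a known obstruction \citep[Section~1.1]{mcrae}. A unit signal in the range of $A_1$ gives $\|Y\|\ge1/N$, so for bounded $r$ such a condition needs $N$ of order at least $d^2$.

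Section~\ref{sec:convergence} states the results. Section~\ref{sec:descent} proves the descent inequality, and Section~\ref{sec:proofs} deduces the theorems from it. The probabilistic estimates are in Section~\ref{sec:concentration}, and the appendix recalls two facts about nets.

%########################################################################
\section{Convergence Analysis}\label{sec:convergence}

Let $1\le r<d$, fix $\vx\ne0$, and let $A_j$ and $y_j$ be as in the problem above. Following the notation of \citet{lgw}, put
\[
\lambda=\frac{r(r+1)}{d(d+1)},\qquad \zeta=\frac{r(d-r)}{d(d^2-1)},\qquad \mu=\lambda-\zeta,\qquad
\varepsilon_0=\sqrt{\frac{10\zeta}{27\lambda}},\qquad\varepsilon_1=\sqrt{\frac{10}{27}}.
\]
We also write
\[
a=\frac rd,\qquad \kappa=\frac\lambda\zeta=\frac{(r+1)(d-1)}{d-r},\qquad
\rho=\Big(\frac1{aN}\sum_{j=1}^Ny_j\Big)^{1/2}.
\]
Note that $\kappa>1$, $0<\mu<\lambda<1$, $a^2\le\lambda$ and $\zeta\ge1/(d(d+1))$. The loss and the regularized loss are
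\[
E(\vz)=\frac1{2N}\sum_{j=1}^N(\vz^*A_j\vz-y_j)^2,\qquad
\widetilde E(\vz)=E(\vz)-\frac\mu2\big(\|\vz\|^2-\rho^2\big)^2,
\]
with Wirtinger gradients
\[
\nabla E(\vz)=\frac1N\sum_{j=1}^N(\vz^*A_j\vz-y_j)A_j\vz,\qquad
\nabla\widetilde E(\vz)=\nabla E(\vz)-\mu\big(\|\vz\|^2-\rho^2\big)\vz.
\]

\begin{definition}
Write $\dist(\vz,\vx)=\min_{\theta\in\R}\|\vz-e^{i\theta}\vx\|$ and $\calS(\vx,\varepsilon)=\{\vz:\dist(\vz,\vx)\le\varepsilon\|\vx\|\}$. A step size $\xi$ is \emph{admissible} if $0<\xi\le1/(120\kappa\|\vx\|^2)$.
\end{definition}

All the results of this section hold on one event $\calG$, defined in \eqref{eq:G}. By Theorem~\ref{theo:concentration} there is an absolute constant $C$ such that
\begin{equation}\label{eq:N}
N\ge Cd\kappa^2\log^2d
\end{equation}
implies
\begin{equation}\label{eq:prob}
\Prob(\calG)\ge1-3e^{-d}-Nd^{-7r}.
\end{equation}

\begin{theorem}[Local linear convergence]\label{theo:local}
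On $\calG$, every $\vz\in\calS(\vx,\varepsilon_0)$ and every admissible $\xi$ satisfy
\[
\dist^2\big(\vz-\xi\nabla E(\vz),\vx\big)\le\Big(1-\frac{\xi\zeta}2\|\vx\|^2\Big)\dist^2(\vz,\vx).
\]
In particular, gradient descent on $E$ never leaves $\calS(\vx,\varepsilon_0)$ once it is there.
\end{theorem}
\begin{proof}
See Subsection~\ref{subsec:local}.
\end{proof}

The radius $\varepsilon_0=\varepsilon_1/\sqrt\kappa$ shrinks as the rank grows. The initialization is designed to reach this smaller region.

\subsection{Two-Stage Initialization}

\begin{algorithm}[ht]
\caption{Two-stage initialization \citep{lgw}}\label{alg:init}
\begin{algorithmic}[1]
\Require The data $(A_j,y_j)_{j=1}^N$, a step size $\widetilde\xi$ and a number of steps $B$.
\State Compute a unit eigenvector $\widehat\vz_0$ for the largest eigenvalue of $Y=N^{-1}\sum_jy_jA_j$, and put $\widetilde\vz_0=\rho\widehat\vz_0$.
\State For $b=0,\ldots,B-1$, put $\widetilde\vz_{b+1}=\widetilde\vz_b-\widetilde\xi\nabla\widetilde E(\widetilde\vz_b)$.
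\State \Return $\widetilde\vz_B$.
\end{algorithmic}
\end{algorithm}

The next estimate describes one regularized step of Algorithm~\ref{alg:init}. It gives both contraction away from $\vx$ and invariance of the ball $\calS(\vx,\varepsilon_0)$.

\begin{theorem}[One regularized step]\label{theo:step}
On $\calG$, every $\vz\in\calS(\vx,\varepsilon_1)$ and every admissible $\widetilde\xi$ satisfy
\[
\dist^2\big(\vz-\widetilde\xi\nabla\widetilde E(\vz),\vx\big)\le\Big(1-\frac{\widetilde\xi\zeta}4\|\vx\|^2\Big)\max\Big\{\dist^2(\vz,\vx),\ \frac{\varepsilon_0^2}4\|\vx\|^2\Big\}.
\]
\end{theorem}
\begin{proof}
See Subsection~\ref{subsec:step}.
\end{proof}

\begin{theorem}[Two-stage initialization]\label{theo:init}
On $\calG$ we have $\widetilde\vz_0\in\calS(\vx,\varepsilon_1)$. Moreover, $\widetilde\vz_B\in\calS(\vx,\varepsilon_0)$ whenever $\widetilde\xi$ is admissible and
\begin{equation}\label{eq:B}
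B\ge\frac{4\log\kappa}{\widetilde\xi\zeta\|\vx\|^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Subsection~\ref{subsec:init}.
\end{proof}

The main theorem follows at once from Theorems~\ref{theo:local} and~\ref{theo:init} and the bound \eqref{eq:prob}.

\begin{theorem}[Overall convergence]\label{theo:overall}
Assume \eqref{eq:N}. With probability at least $1-3e^{-d}-Nd^{-7r}$, the following holds for all admissible $\xi,\widetilde\xi$ and all $B$ satisfying \eqref{eq:B}. If $\vz_0=\widetilde\vz_B$ is the output of Algorithm~\ref{alg:init} and $\vz_{k+1}=\vz_k-\xi\nabla E(\vz_k)$, then $\vz_0\in\calS(\vx,\varepsilon_0)$ and
\[
\dist^2(\vz_k,\vx)\le\Big(1-\frac{\xi\zeta}2\|\vx\|^2\Big)^k\dist^2(\vz_0,\vx),\qquad k\ge0.
\]
For $r=O(1)$ we have $\kappa=O(1)$, so $O(d\log^2d)$ measurements suffice.
\end{theorem}

Let us check that these statements contain those of \citet{lgw}, which involve a parameter $\delta\in(0,1)$.
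\begin{itemize}
\item Their step sizes are at most $2/(L\kappa\|\vx\|^2)$, where $L$ is one of three constants $L_{0,\delta},\widetilde L_{0,\delta},L_{1,\delta}$. Each constant is at least $270$, so these steps are admissible.
\item Their contraction factor for a step $\xi$ is $1-\xi\zeta(1-\delta)\|\vx\|^2/4$, which is larger than ours. Their iteration count is the right side of \eqref{eq:B} divided by $1-\delta$ and rounded up.
\item Their sample size has the form \eqref{eq:N} for local convergence, and carries an extra factor $d/(d-r)$ otherwise. They allow a failure probability larger than $7e^{-cd}+Nd^{-7r}$ for some $c>0$, and \eqref{eq:prob} gives this with $c=1$.
\end{itemize}
Thus Theorem~\ref{theo:local} gives their Theorem~2.2, Theorem~\ref{theo:step} gives their Theorems~2.3 and~2.4, and Theorems~\ref{theo:init} and~\ref{theo:overall} give their Theorems~2.5 and~2.6.

%########################################################################
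\section{The Local Descent Condition}\label{sec:descent}

Dividing all vectors by $\|\vx\|$ and multiplying the step sizes by $\|\vx\|^2$ leaves the statements unchanged. \emph{From now on we assume $\|\vx\|=1$.}

Let $A$ be a Haar-distributed projection of rank $r$. For a function $\varphi$ of $A$, write $\E\varphi$ for its expectation and $\EN\varphi=N^{-1}\sum_j\varphi(A_j)$ for its sample mean. Given a unit vector $\vw$ and $s\in[0,1]$, define the following functions of $A$:
\[
y=\vx^*A\vx,\qquad u=\re(\vw^*A\vx),\qquad v=\vw^*A\vw,\qquad p=2u+sv,
\]
\[
f_{\vw,s}=p(p+sv)-\frac{p^2}{20\kappa},\qquad g_{\vw}=y(y-v).
\]
The function $f_{\vw,s}$ will control a gradient step at $\vx+s\vw$, and $g_\vw$ will control the spectral estimate. Let $\calF$ be the family of all $f_{\vw,s}$ and all $g_\vw$. We define $\calG$ to be the event that
\begin{equation}\label{eq:G}
\EN\varphi\ge\E\varphi-\frac\zeta{50}\quad\text{for all }\varphi\in\calF,
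\qquad\text{and}\qquad|\rho^2-1|\le\frac{\varepsilon_0}{200\kappa}.
\end{equation}
Expectations are computed from the identity
\begin{equation}\label{eq:second}
\E\big[\tr(AM)\tr(AM')\big]=\mu\tr M\,\tr M'+\zeta\tr(MM')\qquad(M,M'\text{ Hermitian}),
\end{equation}
which is proved in Lemma~\ref{lem:moments}.

Both gradients commute with multiplication by a unimodular scalar, and such a multiplication preserves $\dist(\cdot,\vx)$. To study one step from $\vz\in\calS(\vx,\varepsilon_1)$ we may therefore assume $\vx^*\vz\ge0$. Then
\begin{equation}\label{eq:z}
\vz=\vx+s\vw,\qquad s=\dist(\vz,\vx)\le\varepsilon_1,\qquad\|\vw\|=1,\qquad\alpha:=\vx^*\vw\in[-1,1],
\end{equation}
where we take $\vw=\vx$ if $s=0$. Put $m=2\alpha+s$. Since $\varepsilon_1<0.61$,
\begin{equation}\label{eq:m}
\|\vz\|^2=1+sm\le3,\qquad 2\vw^*\vz=m+s,\qquad|m|\le2+s\le2.61.
\end{equation}

\begin{lemma}[Local descent condition]\label{lem:descent}
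On $\calG$, every $\vz$ as in \eqref{eq:z} and every admissible $\xi$ satisfy
\[
2s\re\big(\vw^*\nabla E(\vz)\big)-2\xi\|\nabla E(\vz)\|^2\ge s^2\big(0.7\,\zeta+\mu m(m+s)\big).
\]
\end{lemma}

\begin{proof}
We have $\vz^*A\vz-y=sp$, so $\nabla E(\vz)=s\,\EN[pA\vz]$. Also $2\re(\vw^*A\vz)=p+sv$ and $\|A\vz\|^2\le3$. Hence
\[
2s\re\big(\vw^*\nabla E(\vz)\big)=s^2\,\EN[p(p+sv)],\qquad
\|\nabla E(\vz)\|^2\le3s^2(\EN|p|)^2\le3s^2\,\EN p^2.
\]
As $6\xi\le1/(20\kappa)$, the left side of the claim is at least $s^2\,\EN f_{\vw,s}$. On $\calG$ this is at least $s^2(\E f_{\vw,s}-\zeta/50)$.

To compute the expectation, write $v=\tr(A\vw\vw^*)$ and $p=\tr(AM)$ with $M=\vx\vw^*+\vw\vx^*+s\vw\vw^*$. Here
\[
\tr M=\vw^*M\vw=m,\qquad\tr(M^2)=2+2\alpha^2+4s\alpha+s^2\le(2+s)^2.
\]
By \eqref{eq:second}, $\E p^2=\mu m^2+\zeta\tr(M^2)\le\lambda(2+s)^2\le7\lambda$ and $\E[pv]=\mu m+\zeta m$. Therefore
\[
\E f_{\vw,s}\ge\mu m(m+s)+\zeta\Big(2+2\alpha^2+6s\alpha+2s^2-\frac7{20}\Big).
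\]
Finally, $2\alpha^2+6s\alpha+2s^2\ge-\frac52s^2\ge-\frac{25}{27}$, and $2-\frac{25}{27}-\frac7{20}-\frac1{50}>0.7$.
\end{proof}

%########################################################################
\section{Proof of Theorems}\label{sec:proofs}

We work on $\calG$, so this section is deterministic. In the first two proofs $\vz$ is written as in \eqref{eq:z}.

\subsection{Proof of Theorem \ref{theo:local}}\label{subsec:local}
\begin{proof}
Since $s\le\varepsilon_0$, we have $\mu m(m+s)\ge-\mu s^2/4\ge-\lambda\varepsilon_0^2/4\ge-0.1\,\zeta$. Lemma~\ref{lem:descent} then gives
\[
\|\vz-\xi\nabla E(\vz)-\vx\|^2=s^2-2\xi s\re\big(\vw^*\nabla E(\vz)\big)+\xi^2\|\nabla E(\vz)\|^2\le(1-0.6\,\xi\zeta)s^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{theo:step}}\label{subsec:step}
\begin{proof}
Write $\xi$ for $\widetilde\xi$ and put $\Delta=\rho^2-1$. By \eqref{eq:m}, $\nabla\widetilde E(\vz)=\nabla E(\vz)-\mu(sm-\Delta)\vz$, so
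\begin{align*}
2s\re\big(\vw^*\nabla\widetilde E(\vz)\big)&=2s\re\big(\vw^*\nabla E(\vz)\big)-s^2\mu m(m+s)+\mu\Delta s(m+s),\\
\|\nabla\widetilde E(\vz)\|^2&\le2\|\nabla E(\vz)\|^2+6\mu^2(sm-\Delta)^2.
\end{align*}
When we expand the square and apply Lemma~\ref{lem:descent}, the terms $s^2\mu m(m+s)$ cancel, leaving
\[
\|\vz-\xi\nabla\widetilde E(\vz)-\vx\|^2\le(1-0.7\,\xi\zeta)s^2-\xi\mu\Delta s(m+s)+6\xi^2\mu^2(sm-\Delta)^2.
\]
Let $R=\max\{s,\varepsilon_0/2\}$, so that $|\Delta|\le R/(100\kappa)$ by \eqref{eq:G}. Using \eqref{eq:m} and $\mu^2\le\mu\le\kappa\zeta$, we get
\[
\mu|\Delta|\le\frac{\zeta R}{100},\qquad s|m+s|\le4R,\qquad\xi\mu^2\le\frac\zeta{120},\qquad(sm-\Delta)^2\le(2.62R)^2\le7R^2.
\]
Hence
\[
\|\vz-\xi\nabla\widetilde E(\vz)-\vx\|^2\le\big(1-(0.7-0.04-0.35)\,\xi\zeta\big)R^2\le\Big(1-\frac{\xi\zeta}4\Big)R^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{theo:init}}\label{subsec:init}
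\begin{proof}
Since \eqref{eq:G} holds for all unit vectors simultaneously, we may use it with $\vw=\widehat\vz_0$. This vector maximizes $\vw^*Y\vw$ on the unit sphere, and $\E g_\vw=\zeta(1-|\vx^*\vw|^2)$ by \eqref{eq:second}. Thus
\[
0\ge\vx^*Y\vx-\vw^*Y\vw=\EN g_\vw\ge\zeta\big(1-|\vx^*\vw|^2\big)-\frac\zeta{50}.
\]
It follows that $\dist^2(\widehat\vz_0,\vx)=2(1-|\vx^*\vw|)\le2(1-|\vx^*\vw|^2)\le1/25$. Since $|\rho-1|\le|\rho^2-1|\le1/200$, we obtain $\dist(\widetilde\vz_0,\vx)\le1/5+1/200<\varepsilon_1$.

Put $q=1-\widetilde\xi\zeta/4$. By induction, Theorem~\ref{theo:step} gives $\dist^2(\widetilde\vz_b,\vx)\le\max\{q^b\varepsilon_1^2,\varepsilon_0^2/4\}\le\varepsilon_1^2$ for all $b$. Under \eqref{eq:B} we have $q^B\varepsilon_1^2\le e^{-B\widetilde\xi\zeta/4}\varepsilon_1^2\le\varepsilon_1^2/\kappa=\varepsilon_0^2$.
\end{proof}

%########################################################################
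\section{Concentration Inequalities}\label{sec:concentration}

It remains to prove \eqref{eq:second} and \eqref{eq:prob}. We keep the notation of Section~\ref{sec:descent}. The symbols $c,c_1,C,C_1,C_2,C_3$ denote positive absolute constants.

\begin{lemma}[Moments]\label{lem:moments}
Identity \eqref{eq:second} holds. Moreover, with $r_*=\min\{r,d-r\}$ and $v=\vw^*A\vw$ for any unit vector $\vw$,
\begin{equation}\label{eq:mgf}
\E e^{\theta(dv-r)}\le e^{r_*\theta^2},\qquad|\theta|\le\tfrac12.
\end{equation}
\end{lemma}

\begin{proof}
By unitary invariance we may realize $v$ as $U/T$, where $T$ is the squared norm of a standard complex Gaussian vector in $\C^d$ and $U$ is the squared norm of its first $r$ coordinates. Thus $T$ and $U$ are sums of $d$ and $r$ independent standard exponential variables, respectively. The direction and the length of a Gaussian vector are independent, so $v$ is independent of $T$. From $U=vT$ we get
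\[
\E v=a,\qquad\E v^2=\frac{\E U^2}{\E T^2}=\lambda,\qquad\E[U\mid v]=dv.
\]
By Jensen's inequality, $\E e^{\theta dv}\le\E e^{\theta U}=(1-\theta)^{-r}\le e^{r\theta+r\theta^2}$ for $|\theta|\le1/2$. This is \eqref{eq:mgf} with $r$ in place of $r_*$. Passing to $I_d-A$ replaces $r$ by $d-r$ and changes the sign of $dv-r$, so the bound also holds with $d-r$.

The matrix $\E[vA]$ commutes with every unitary matrix that fixes $\vw$. Hence it equals $\mu'I_d+\zeta'\vw\vw^*$ for some scalars $\mu',\zeta'$. Its quadratic form at $\vw$ and its trace give $\mu'+\zeta'=\lambda$ and $d\mu'+\zeta'=r^2/d$, whose solution is $\mu'=\mu$, $\zeta'=\zeta$. This proves \eqref{eq:second} for $M'=\vw\vw^*$, and the general case follows by linearity.
\end{proof}

Put $\tau=18a\log d$, and let $\Omega$ be the event that $y_j\le\tau$ for all $j$. Markov's inequality and \eqref{eq:mgf} with $\theta=1/2$ give
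\begin{equation}\label{eq:Omega}
\Prob(\Omega^c)\le Ne^{-d\tau/2}\,\E e^{dy/2}\le Nd^{-9r}e^{3r/4}\le Nd^{-7r}.
\end{equation}

\begin{lemma}[Lower tail]\label{lem:tail}
Fix a unit vector $\vw$, and let $\varphi$ be a measurable function of $A$ with $-yv\le\varphi\le7(y+v)^2$. Then
\[
\Prob\Big(\Omega\cap\Big\{\EN\varphi<\E\varphi-\frac\zeta{300}\Big\}\Big)\le\exp\Big(-\frac{cN}{\kappa^2\log d}\Big).
\]
\end{lemma}

\begin{proof}
Let $X=\max\{\varphi,-\tau v\}$. Then $X\ge\varphi$, with equality when $y\le\tau$. So $\E X\ge\E\varphi$, and $\EN X=\EN\varphi$ on $\Omega$. The event in question therefore implies $\EN X<\E X-\zeta/300$.

Put $S=(y+v)/a$, so that $|X|\le|\varphi|\le7a^2S^2\le7\lambda S^2$. The Cauchy--Schwarz inequality and \eqref{eq:mgf} with $\theta=1/(2r)$ give $\E e^{S/4}\le e^{3/4}$, and hence $\E[S^4e^{S/8}]$ is bounded by an absolute constant. If $0<t\le1/(8a\tau)$, then $-tX\le t\tau v\le S/8$, and Taylor's formula gives
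\[
\E e^{-tX}\le1-t\,\E X+\frac{t^2}2\E\big[X^2e^{S/8}\big]\le\exp\big(-t\,\E X+C_1t^2\lambda^2\big).
\]
By independence and Markov's inequality,
\begin{equation}\label{eq:chernoff}
\Prob\Big(\EN X<\E X-\frac\zeta{300}\Big)\le\exp\Big[-Nt\Big(\frac\zeta{300}-C_1t\lambda^2\Big)\Big].
\end{equation}
Take $t=c_1/(\kappa\lambda\log d)$. If $c_1$ is small enough, then $8a\tau t\le144c_1\le1$ and $C_1t\lambda^2=C_1c_1\zeta/\log d\le\zeta/600$. The exponent in \eqref{eq:chernoff} is then at most $-c_1N/(600\kappa^2\log d)$.
\end{proof}

\begin{theorem}\label{theo:concentration}
If $C$ is large enough, then \eqref{eq:N} implies \eqref{eq:prob}.
\end{theorem}

\begin{proof}
\textbf{The family $\calF$.} By the Cauchy--Schwarz inequality, $u^2\le yv$, and so $|p|\le2(y+v)$. Since $sv=p-2u$,
\[
-u^2\le p^2-2pu\le f_{\vw,s}\le p^2+|p|v.
\]
Also $-yv\le g_\vw\le y^2$. Thus every $\varphi\in\calF$ satisfies, with its own vector $\vw$,
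\begin{equation}\label{eq:envelope}
-yv\le\varphi\le6(y+v)^2.
\end{equation}
For every projection $A$, the numbers $y,u,v$ lie in $[-1,1]$ and are $2$-Lipschitz functions of the unit vector $\vw$. Hence $f_{\vw,s}(A)$ and $g_\vw(A)$ are Lipschitz in $(\vw,s)\in\R^{2d+1}$ with an absolute constant. By Lemma~\ref{lem:nets}(1), there is a deterministic set $\calF_0\subset\calF$ such that each member of $\calF$ is within $\zeta/200$ of a member of $\calF_0$, uniformly in $A$, and
\[
|\calF_0|\le2(1+C_2/\zeta)^{2d+1}\le e^{C_3d\log d}.
\]
Here we used $1/\zeta\le d(d+1)$. The first condition in \eqref{eq:G} therefore follows from
\begin{equation}\label{eq:net}
\EN\varphi\ge\E\varphi-\frac\zeta{100}\qquad\text{for all }\varphi\in\calF_0.
\end{equation}
By Lemma~\ref{lem:tail} and \eqref{eq:N}, the probability that $\Omega$ occurs and \eqref{eq:net} fails is at most $e^{(C_3-cC)d\log d}\le e^{-d}$.

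\smallskip\noindent
\textbf{The norm estimate.} We have $\rho^2-1=(Nr)^{-1}\sum_j(dy_j-r)$. Let $\theta=1/(2000\kappa\sqrt{r_*})$. Markov's inequality and \eqref{eq:mgf} at $\pm\theta$ give
\[
\Prob\Big(|\rho^2-1|>\frac{2r_*\theta}r\Big)\le2e^{-Nr_*\theta^2}=2e^{-N/(2000\kappa)^2}\le2e^{-d}.
\]
Since $r_*\le2r(d-r)/d$, we have $\kappa r_*\le2r(r+1)\le4r^2$. Hence
\[
\frac{2r_*\theta}r=\frac{\sqrt{r_*}}{1000\kappa r}\le\frac1{500\kappa^{3/2}}\le\frac{\varepsilon_0}{200\kappa},
\]
which gives the second condition in \eqref{eq:G}. Adding the two failure probabilities to \eqref{eq:Omega} proves \eqref{eq:prob}.
\end{proof}

The proof of Theorem~\ref{theo:overall} is now complete. A second, coarser net saves a logarithm.

\begin{theorem}\label{theo:onelog}
The bound \eqref{eq:prob}, and with it Theorem~\ref{theo:overall}, holds as soon as $N\ge Cd\kappa^2\log d$ with $C$ large enough.
\end{theorem}

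\begin{proof}
Only \eqref{eq:net} needs a new argument. First apply Lemma~\ref{lem:tail} to $\pm yv$, for $\vw$ in a $1/4$-net of the unit sphere with at most $9^{2d}$ points. Since $\EN[yv]-\E[yv]=\vw^*(Y-\E Y)\vw$, Lemma~\ref{lem:nets}(2) gives
\[
\big|\EN[yv]-\E[yv]\big|\le\frac{2\zeta}{300}\qquad\text{for all unit vectors }\vw
\]
on $\Omega$, outside an event of probability at most $2\cdot9^{2d}e^{-cCd}$. Next, for $\varphi\in\calF_0$ let $X=\varphi+yv$. By \eqref{eq:envelope}, $0\le X\le7(y+v)^2$. Now $-tX\le S/8$ for every $t>0$, so \eqref{eq:chernoff} holds for every $t>0$, and we take $t=c_1/(\kappa\lambda)$. This gives $\EN X\ge\E X-\zeta/300$ for all $\varphi\in\calF_0$, outside an event of probability at most $e^{(C_3-cC)d\log d}$. Together the two estimates imply \eqref{eq:net}, and for large $C$ their failure probabilities sum to at most $e^{-d}$.
\end{proof}

%########################################################################
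\appendix
\section{Definitions and Lemmas}

An \emph{$\eta$-net} of a set $K$ in a Euclidean space is a subset $\calN\subset K$ such that every point of $K$ is within distance $\eta$ of a point of $\calN$. The following facts are standard; compare \citet[Lemmas~5.2 and~5.4]{vershynin}. The second is used only in Theorem~\ref{theo:onelog}.

\begin{lemma}\label{lem:nets}
(1) Every subset of a ball of radius $R$ in $\R^n$ has an $\eta$-net with at most $(1+2R/\eta)^n$ points.

\noindent
(2) If $H$ is Hermitian and $\calN$ is a finite $1/4$-net of the unit sphere of $\C^d$, then $\|H\|\le2\max_{\vw\in\calN}|\vw^*H\vw|$.
\end{lemma}

\begin{proof}
A maximal $\eta$-separated subset is an $\eta$-net. The open balls of radius $\eta/2$ around its points are disjoint and lie in a ball of radius $R+\eta/2$, so (1) follows by comparing volumes. For (2), moving a unit vector $\vw$ to a nearest point of $\calN$ changes $\vw^*H\vw$ by at most $\|H\|/2$.
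\end{proof}

\end{document}
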